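# Generalization under T-implication by a Product Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

T-implication is a decidable approximation of implication between clauses, introduced by Idestam-Almquist for the learning of recursive clauses. He proved that every finite set of clauses has a least general generalization under T-implication, and that every non-tautological clause has a T-complete expansion. His first proof shrinks all generalizations to finitely many and then merges them. His second proof builds on the first, and also needs the subsumption theorem and an inversion of resolution derivations.

We obtain both theorems, at full strength, from two elementary lemmas. The finitely many relevant ways of falsifying the given clauses are written down as clauses, which we call completions. A product of the completions is a least general generalization under T-implication. For a single clause, the same product over a larger set of terms is a T-complete expansion. The two proofs use neither resolution nor any cited result.

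## 1. Introduction

This paper concerns the existence of least general generalizations of clauses, a basic question in Inductive Logic Programming. Plotkin (1970) settled it for $\theta$-subsumption, but that relation misses natural generalizations of recursive clauses. Idestam-Almquist (1995) therefore introduced T-implication, in which a clause may be used any number of times, provided that its variables are instantiated from a fixed finite set of terms $T$. His main results are that

1) every finite set of clauses has a least general generalization under T-implication, which for non-tautological clauses can be chosen so that all other generalizations $\theta$-subsume it (his Theorems 13 and 14), and

2) every non-tautological clause has an expansion that is $\theta$-subsumed by all its generalizations under T-implication (his Theorem 26).

The closest later work is by Nienhuys-Cheng and de Wolf (1996). They modify his proofs, and combine them with the subsumption theorem, to treat ordinary implication when one of the given clauses is function-free and non-tautological. We know of no other approach to these results.

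The original proof works on the infinite set of all generalizations. We work instead on the ways in which the given clauses can be false. To see the idea, take the clauses
$$\begin{aligned}
C &= (\ p(f(x)) \leftarrow p(x)\ ),\\
D &= (\ p(f^2(a)) \leftarrow p(a)\ ),\\
K_1 &= (\ p(f^2(a)),\ p(f(a)) \leftarrow p(a)\ ), \text{ and}\\
K_2 &= (\ p(f^2(a)) \leftarrow p(a),\ p(f(a))\ ).
\end{aligned}$$
Whenever $D$ is false, so is $K_1$ or $K_2$, according to the value of $p(f(a))$. The clause $C$ implies $D$ because $C\{x/a\}\subseteq K_1$ and $C\{x/f(a)\}\subseteq K_2$. We will show that a single finite list of such cases serves for all generalizations of $D$ at once. A variable of a generalization can then be named by the tuple of its values in the cases, here $(a,f(a))$. This naming maps every generalization into one fixed clause, which is the clause we seek.

In section 2, we prove the two lemmas and the first result. In section 3, we prove the second result and draw two consequences for ordinary implication. Section 4 compares the proofs with the earlier ones.

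Only the basic vocabulary of clausal logic is presupposed (Chang & Lee, 1973). A clause is a finite set of literals, and it is a tautology if it contains a literal together with its complement. The terms *occurring* in a clause include all subterms.

## 2. Generalization of Clauses

We first construct least general generalizations for $\theta$-subsumption with restricted substitutions. We then express T-implication in terms of that relation.

### 2.1 Generalization under $\theta$-subsumption

**Definition** We write $C\preceq K$, and say that $C$ *$\theta$-subsumes* $K$, if $C\theta\subseteq K$ for some substitution $\theta$. A *least general generalization under $\theta$-subsumption* (LGG$\theta$) of a set of clauses is a clause that $\theta$-subsumes each member of the set and is $\theta$-subsumed by every clause that does so.

**Definition** Let $T$ be a set of terms. A *$T$-instance* of a clause or an atom is obtained by substituting a term from $T$ for each of its variables. We write $C\preceq_T K$ if some $T$-instance of $C$ is a subset of $K$.

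If $C\theta\subseteq K$, then $\theta$ maps every variable of $C$ to a term occurring in $K$. Hence $C\preceq K$ and $C\preceq_T K$ are equivalent when $T$ contains all terms occurring in $K$.

Indexing variables by tuples of terms goes back to Plotkin (1970), and the view of generalization as a product is also well known (Horváth, Sloan, & Turán, 1997). What matters below is that the entries of the tuples are confined to $T$.

**Definition** Let $K_1,\ldots,K_m$ be clauses, where $m\ge1$, and let $T$ be a finite set of terms. Take a new variable $x_u$ for each tuple $u=(u_1,\ldots,u_m)\in T^m$, and let $\pi_j=\{x_u/u_j \mid u\in T^m\}$. The *$T$-product* of $K_1,\ldots,K_m$ is the set of all literals $L$, with variables among the $x_u$, such that
$$L\pi_j\in K_j\quad\text{for every } 1\le j\le m.$$

**Example** Let $T=\{a,f(a)\}$. The $T$-product of $(\ p(f(a))\leftarrow p(a)\ )$ and $(\ p(f^2(a))\leftarrow p(f(a))\ )$ is $(\ p(f(x_u))\leftarrow p(x_u)\ )$, where $u=(a,f(a))$.

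**Lemma 1** *The $T$-product $F$ of $K_1,\ldots,K_m$ is a clause, and:*

*a) $F\preceq_T K_j$ for every $j$;*

*b) if $C$ is a clause such that $C\preceq_T K_j$ for every $j$, then $C\preceq F$.*

**Proof:** A literal $L\in F$ is no longer than $L\pi_1\in K_1$, and it is built from symbols of $K_1$ and the finitely many variables $x_u$. Thus $F$ is finite.

a) $F\pi_j$ is a $T$-instance of $F$, and $F\pi_j\subseteq K_j$.

b) For each $j$, choose a $T$-instance $C\theta_j\subseteq K_j$. Let $\rho$ map each variable $y$ of $C$ to $x_{(y\theta_1,\ldots,y\theta_m)}$. Then $L\rho\pi_j=L\theta_j\in K_j$ for every $L\in C$ and every $j$. Hence $C\rho\subseteq F$. □

Taking $T$ to be the set of all terms occurring in $K_1,\ldots,K_m$, we recover Plotkin's theorem.

**Corollary 2 (Existence of LGG$\theta$s)** *Every non-empty finite set of clauses has an LGG$\theta$.*

### 2.2 T-implication

Idestam-Almquist (1995) defines T-implication as follows. A Skolem substitution $\sigma$ replaces the variables of the given set of clauses $S$ by distinct constants, which occur neither in $S$ nor in the candidate generalization $C$. A term set is a finite set $T$ of ground terms containing all terms occurring in $S\sigma$. The clause $C$ T-implies $D\in S$ if $D\sigma$ is a logical consequence of the $T$-instances of $C$.

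Logical consequence between ground clauses is propositional, so it is unaffected by a one-to-one renaming of atoms. We may therefore write each Skolem constant, in both $T$ and $S\sigma$, as the variable it replaced. This gives the following form of the same definition. Our constructions introduce no function symbols beyond those of $S$ and the rewritten $T$, so they never produce a Skolem constant.

**Definition** A *term set* of a set of clauses $S$ is a finite set of terms containing all terms occurring in $S$. It is *minimal* if it contains no others. An *assignment* gives a truth value to every atom, ground or not, treating distinct atoms as distinct propositional letters. It *falsifies* a clause if it makes all its literals false.

**Definition** Let $T$ be a term set of $\{D\}$. A clause $C$ *T-implies* $D$, written $C\Rightarrow_T D$, if every assignment that falsifies $D$ also falsifies some $T$-instance of $C$.

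For given $D$ and $T$, only finitely many atoms turn out to matter in this definition, whatever the clause $C$.

**Definition** Let $D$ be a non-tautological clause and $T$ a term set of $\{D\}$. The *base* of $D$ is the set of all $T$-instances of those atoms that have an instance among the atoms of $D$. A *completion* of $D$ is a set of literals $K\supseteq D$ consisting of exactly one of $A$ and $\neg A$ for each atom $A$ in the base.

The base is finite. Indeed, an atom with an instance $B$ is no longer than $B$ and has its predicate and function symbols in $B$, so there are finitely many such atoms up to renaming of variables. Each has finitely many $T$-instances, and renaming does not change these. The base contains the atoms of $D$, because the variables of $D$ belong to $T$. As $D$ is not a tautology, its completions therefore form a non-empty finite set of clauses.

**Example** Let $D=(\ p(f^2(a))\leftarrow p(a)\ )$ and $T=\{a,f(a),f^2(a)\}$. The base consists of the $T$-instances of $p(x)$, $p(f(x))$, $p(f^2(x))$, $p(a)$ and $p(f^2(a))$, which are the atoms $p(f^i(a))$ for $0\le i\le4$. There are eight completions, one for each choice of signs for $p(f(a))$, $p(f^3(a))$ and $p(f^4(a))$.

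Completions correspond to the branches of a semantic tree (Chang & Lee, 1973). Part a) of the next lemma is a weak form of a result of Gottlob (1987), which we prove directly.

**Lemma 3** *Let $C$ be a clause, $D$ a non-tautological clause and $T$ a term set of $\{D\}$. Then:*

*a) if $C\Rightarrow_T D$, then every literal of $C$ has an instance in $D$;*

*b) $C\Rightarrow_T D$ if and only if $C\preceq_T K$ for every completion $K$ of $D$.*

**Proof:** a) Make the atoms that occur positively in $D$ false, and all other atoms true. Since $D$ is not a tautology, this assignment falsifies $D$, and hence some instance $C\theta$. So all positive literals of $C\theta$ belong to $D$. For the negative literals, argue in the same way with the assignment that makes true exactly the atoms that occur negated in $D$.

b) Suppose that $C\Rightarrow_T D$, and let $K$ be a completion. Choose an assignment that falsifies $K$. It falsifies $D$, and hence some $T$-instance $C\theta$. Let $L\in C\theta$. By a), the atom of $L$ is in the base, so $K$ contains $L$ or its complement. The complement is true, so $L\in K$. Thus $C\theta\subseteq K$.

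Conversely, suppose that $C\preceq_T K$ for every completion $K$, and take an assignment that falsifies $D$. The false literals whose atoms are in the base form a completion. This completion includes a $T$-instance of $C$, which is therefore falsified. □

### 2.3 Generalization under T-implication

The following notions are those of Idestam-Almquist (1995).

**Definition** Let $T$ be a term set of a set of clauses $S$. A *generalization under T-implication* of $S$ is a clause $C$ with $C\Rightarrow_T D$ for all $D\in S$. Such a generalization $F$ is *least general* (an LGGT) if every such generalization $C$ satisfies $C\Rightarrow_{T'}F$, where $T'$ is the minimal term set of $\{F\}$. It is a *complete LGGT* if every such $C$ also satisfies $C\preceq F$.

Note that $C\preceq F$ gives $C\preceq_{T'}F$, and hence $C\Rightarrow_{T'}F$. To show that a generalization is a complete LGGT, it is thus enough to check the last condition.

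**Theorem 4 (Existence of LGGTs and complete LGGTs)** *Every finite set of clauses $S$ has an LGGT with respect to every term set $T$ of $S$. If $S$ contains a non-tautological clause, then $S$ has a complete LGGT with respect to $T$.*

**Proof:** No assignment falsifies a tautology, so a tautology is T-implied by every clause. If $S$ contains only tautologies, then any tautology is therefore an LGGT.

Otherwise, let $K_1,\ldots,K_m$ be all the completions of the non-tautological clauses in $S$, and let $F$ be their $T$-product. By Lemma 3b, the generalizations under T-implication of $S$ are exactly the clauses $C$ with $C\preceq_T K_j$ for every $j$. By Lemma 1, $F$ is one of these clauses, and each of them $\theta$-subsumes $F$. □

This covers Theorems 13 and 14 of Idestam-Almquist (1995). In the former, $S$ is tacitly non-empty, since a complete LGGT of the empty set would have to be $\theta$-subsumed by every clause.

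## 3. Reduction of Implication to $\theta$-subsumption

The idea of splitting a clause into cases and taking an LGG$\theta$ of the cases is due to Idestam-Almquist (1993, 1995), who reads the splits off a resolution derivation. Lemma 3 lets us name the splits in advance.

### 3.1 Complete Expansion

**Definition** A set of clauses is *or-introduced* from a clause $D$ if it can be reached from $\{D\}$ by finitely many *splits*. A split on a literal $L$ replaces one member $K$ of the set by $K\cup\{L\}$ and $K\cup\{\overline L\}$. An *expansion* of $D$ is an LGG$\theta$ of a set or-introduced from $D$.

**Definition** Let $T$ be a term set of $\{D\}$. An expansion $E$ of $D$ is *T-complete* if $C\preceq E$ for every clause $C$ with $C\Rightarrow_T D$.

**Theorem 5 (Existence of T-complete expansions)** *Every non-tautological clause $D$ has a T-complete expansion with respect to every term set $T$ of $\{D\}$.*

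**Proof:** Let $A_1,\ldots,A_r$ be the atoms of the base that do not occur in $D$. Start from $\{D\}$ and, for $i=1,\ldots,r$ in turn, split each of the $2^{i-1}$ current clauses on $A_i$. The result is the set of completions of $D$. By Corollary 2 this set has an LGG$\theta$ $E$, which is an expansion of $D$. If $C\Rightarrow_T D$, then by Lemma 3b the clause $C$ $\theta$-subsumes every completion, and hence $C\preceq E$. □

The expansion $E$ is logically equivalent to $D$. On the one hand, $D$ is a subset of every completion, so $D\preceq E$. On the other hand, $E$ $\theta$-subsumes all the completions, and together they imply $D$.

### 3.2 Consequences for Implication

The main proofs are now finished. We add that two known results on ordinary implication follow quickly from them. We write $C\Rightarrow D$ if every model of $C$ is a model of $D$.

Only here do we use Herbrand's theorem: a set of clauses is unsatisfiable exactly when some finite set of its ground instances is unsatisfiable (Chang & Lee, 1973). Applied to $C$ together with the complements of the literals of $D\sigma$, it shows, as Idestam-Almquist (1995) observes, that
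$$C\Rightarrow D\quad\text{if and only if}\quad C\Rightarrow_T D\text{ for some term set }T\text{ of }\{D\}.\tag{$*$}$$
Together with Theorem 5, this immediately gives his Theorem 24.

**Corollary 6 (Reduction of implication to $\theta$-subsumption)** *If $D$ is non-tautological and $C\Rightarrow D$, then $C$ $\theta$-subsumes some expansion of $D$.*

The second result is the existence theorem of Nienhuys-Cheng and de Wolf (1996). A clause is *function-free* if all terms occurring in it are variables or constants.

**Corollary 7 (Least general generalization under implication)** *Let $S$ be a finite set of clauses containing a non-tautological function-free clause $D_0$. Then some clause $F$ implies all members of $S$ and is implied by every clause that does so.*

**Proof:** Let $T$ be a non-empty term set of $S$, and $F$ a complete LGGT of $S$ with respect to $T$. By $(*)$, $F$ implies all members of $S$. Let $C$ do so too. It suffices to show that $C\Rightarrow_T D$ for each $D\in S$, since then $C\preceq F$. By $(*)$ and Lemma 3a, applied to $D_0$, the clause $C$ is function-free and its constants belong to $T$.

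Given an assignment that falsifies $D$, define an interpretation with domain $T$. A function symbol $f$ of arity $k\ge0$ maps $t_1,\ldots,t_k$ to the term $f(t_1,\ldots,t_k)$ if this term is in $T$, and otherwise to an arbitrary element. A predicate $p$ holds of $t_1,\ldots,t_k$ exactly when the assignment makes $p(t_1,\ldots,t_k)$ true. When the variables of $D$ denote themselves, so do all terms occurring in $D$. Hence the interpretation is not a model of $D$, and therefore not of $C$. Since the constants of $C$ denote themselves, values of its variables that make $C$ false give a $T$-instance falsified by the assignment. □

## 4. Concluding Remarks

We have given direct proofs of the two main existence theorems on T-implication. The argument comes down to three points:

1. A clause T-implies a non-tautological clause $D$ exactly when it has a $T$-instance inside every completion of $D$.

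2. The $T$-product of the completions of the given clauses is a complete LGGT.

3. An LGG$\theta$ of the completions of one clause is a T-complete expansion.

For comparison, the original proof of Theorem 4 cites the theorems of Plotkin and Gottlob, and then takes three further steps (Idestam-Almquist, 1995, Lemmas 10–12). It shows that the generalizations have only finitely many instances over a fixed set of variables. It replaces each generalization by a specially chosen LGG$\theta$ of its instances, which must be shown to remain a generalization. Finally, it shows that generalizations are closed under unions with disjoint variables. In our proof the single substitution $\rho$ of Lemma 1 takes the place of the replacement and the union. Plotkin's theorem becomes a special case, and the part of Gottlob's theorem that we need comes from two assignments.

The original proof of Theorem 5 uses all of the above, and in addition the subsumption theorem for resolution and an induction that turns resolution derivations into or-introductions. Ours needs no derivations, and it does not depend on Theorem 4.

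Related ideas appear in other settings. Yamamoto, Inoue and Iwanuma (2012) add tautologies in order to reduce inverse entailment to inverse subsumption for clausal theories. Hosemann, Jung, Lutz and Rudolph (2025) use products of given finite counterexamples to fit rules to relational structures. The contribution here is to observe that one finite family of counterexamples, the completions, captures T-implication for all candidate clauses simultaneously, and that a product confined to $T$ remains a generalization under T-implication.

Both constructions are explicit, and so they are algorithms, but we make no claim of efficiency. A clause whose base has $r$ further atoms has $2^r$ completions, and a $T$-product of $m$ clauses draws on $|T|^m$ variables. The argument also depends on $T$ being finite, so it does not decide whether every finite set of clauses has a least general generalization under ordinary implication.

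## References

Chang, C.-L., & Lee, R. C.-T. (1973). *Symbolic Logic and Mechanical Theorem Proving*. Academic Press.

Gottlob, G. (1987). Subsumption and implication. *Information Processing Letters*, 24(2), 109–111.

Horváth, T., Sloan, R. H., & Turán, G. (1997). Learning logic programs by using the product homomorphism method. In *Proceedings of the Tenth Annual Conference on Computational Learning Theory*, pp. 10–20. ACM.

Hosemann, S., Jung, J. C., Lutz, C., & Rudolph, S. (2025). Fitting ontologies and constraints to relational structures. arXiv:2508.13176.

Idestam-Almquist, P. (1993). Generalization under implication by using or-introduction. In *Proceedings of the European Conference on Machine Learning*. Springer.

Idestam-Almquist, P. (1995). Generalization of clauses under implication. *Journal of Artificial Intelligence Research*, 3, 467–489. arXiv:cs/9512103.

Nienhuys-Cheng, S.-H., & de Wolf, R. (1996). Least generalizations and greatest specializations of sets of clauses. *Journal of Artificial Intelligence Research*, 4, 341–363. arXiv:cs/9605102.

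Plotkin, G. D. (1970). A note on inductive generalization. *Machine Intelligence*, 5, 153–163.

Yamamoto, Y., Inoue, K., & Iwanuma, K. (2012). Inverse subsumption for complete explanatory induction. *Machine Learning*, 86(1), 115–139.
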